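# A Square-Root Law for End-to-End Prediction from Observed Intermediate Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many outcomes are produced from an input by a long sequence of random steps that are recorded during training but unavailable at prediction time. We determine the worst-case value of such records when each of the $N$ steps has its own mechanism, taken from a class of log-cardinality $d$. Regression on the outcome alone and maximum likelihood on the full traces both have worst-case squared error of order $Nd/n$. We show that the optimal rate is $\sqrt N\,d/n$ when the average and maximal discrepancies between mechanisms are comparable, for arbitrary nonlinear steps and any depth. If only $r$-th moments are comparable, the rate is $N^{r/(2r-1)}d/n$. The upper and lower bounds agree up to absolute constants for $d\gtrsim\log N$, and one estimator adapts to every $r$. The square-root law also holds, up to logarithms, for sparse Bayesian networks and sparse linear networks with unknown wiring. In the linear case a convex program attains it without eigenvalue conditions on the covariates.

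## 1 Introduction

A patient's outcome is preceded by a series of clinical measurements, a phenotype by several layers of molecular activity, and the answer of a language model by a chain of thought. The intermediate variables are often present in the training data, while predictions must be made from the input alone. This setting is known as *learning using privileged information* (Vapnik and Vashist, 2009) or *chain-of-thought supervision* (Joshi et al., 2025).

Two strategies are standard. The *direct* strategy regresses the outcome on the input. The *recursive* strategy, also called teacher forcing, fits every step and composes the fits. When the steps do not share a mechanism, the general guarantees for both are proportional to the number of steps. We ask whether this linear cost is necessary when only the outcome has to be predicted.

**Contributions.** We settle this question in the minimax sense. First, we identify the optimal dependence on the number of steps $N$ under a moment condition on the individual steps. Its exponent decreases from $1$, when the condition is vacuous, to $1/2$. Even under the strongest form of the condition, the direct strategy and recursive maximum likelihood remain linear in $N$. Second, we establish the square-root law for two classes of sparse networks with unknown wiring. The main tool is a sparsification theorem: after a rough fit of every step, the end-to-end regression function is nearly determined by the true mechanisms of a small random subset of steps.

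**Related work.** Karlsson et al. (2022) proved that recursive least squares is never worse than direct least squares in low-dimensional Gaussian linear chains, and left regularized methods for future work. For deterministic chains with one shared generator, the sample complexity is controlled by the complexity of the generator class (Joshi et al., 2025; Hanneke et al., 2026; Li, 2026). Doron-Arad et al. (2026) study a stochastic version of that model. With unshared steps the generator class is a product of $N$ classes, whose complexity can be of order $Nd$. Likelihood bounds give the corresponding rate $Nd/n$ (Zhang, 2006; Foster et al., 2024), and this is the best general guarantee we know for our problem.

Altabaa et al. (2025) obtain class-dependent improvements for deterministic traces. Yang et al. (2026) ask, also for deterministic traces, whether teacher forcing is a universal learning rule. We show that for stochastic traces it can lose a factor $\sqrt N$. A square-root saving in the horizon appears in a different problem, tabular imitation learning with known transitions (Rajaraman et al., 2021).

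Our sparsification theorem is a nonlinear counterpart of Maurey's sampling lemma (Pisier, 1981). It rests on the comparison between noisy channels and erasure channels of Samorodnitsky (2016) and Polyanskiy and Wu (2017), in a quadratic form related to Makur and Polyanskiy (2018). The link between contraction and Hellinger diameter is due to Ordentlich and Polyanskiy (2022). Ben-David and Blais (2020) combined the erasure comparison with a minimax theorem to replace many noisy queries by a few exact ones. We apply that argument to whole mechanisms, which yields a small model for a regression function.

**Organization of paper.** Section 2 presents the model, the estimator and the minimax rates. Section 3 treats sparse networks, and Section 4 discusses the results. All proofs are in the Appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$, and $c,C$ for positive absolute constants. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. It is convex, is subadditive over products, and satisfies $\mathrm{TV}^2\le H^2\le\chi^2$. The notation $S\sim\mathrm{Ber}(q)$ means that $S\subseteq[N]$ contains each index independently with probability $q$.

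## 2 The Multi-step Prediction Framework

### 2.1 Formulation

An input $Z$ is drawn from an unknown law $\mu$. For $v=1,\dots,N$, step $v$ draws
$$X_v\sim f_v^*(\cdot\mid W_v),\qquad W_v=(Z,X_1,\dots,X_{v-1}).$$
The mechanism $f_v^*$ belongs to a known finite class $\mathcal F_v$ of conditional densities, with $\log|\mathcal F_v|\le d$ and $d\ge1$. The outcome is $Y=y(Z,X_1,\dots,X_N)\in[0,1]$ for a known readout $y$, such as a function of the last step.

For $f\in\mathcal F=\prod_v\mathcal F_v$, let $m_f(z)=\mathbb E_f[Y\mid Z=z]$. From $n$ independent traces $(Z,X_1,\dots,X_N)$ we seek an estimator with small risk
$$R(\widehat m)=\mathbb E\|\widehat m-m_{f^*}\|_{L_2(\mu)}^2 .$$

Define $h_v(g,g';w)=H^2(g(\cdot\mid w),g'(\cdot\mid w))$. Our condition has parameters $r\in[1,\infty]$ and $\Gamma\ge1$.

**(H)** For all $v\in[N]$ and $g\in\mathcal F_v$, under the true law of $W_v$,
$$\|h_v(g,f_v^*;W_v)\|_{L_r}\le\Gamma\,\mathbb E\,h_v(g,f_v^*;W_v).$$

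Condition (H) limits how much of the difference between two mechanisms can sit on rare contexts. It always holds with $r=\Gamma=1$. It imposes no stability, mixing or smoothness on the composition of the steps. The *effective number of steps* is
$$N_{\rm eff}=\min\{N,\ (\Gamma N)^{r/(2r-1)}\},$$
where the exponent is $1/2$ for $r=\infty$.

### 2.2 Algorithm

The estimator is built on the following result.

**Theorem 1 (Sparsification).** *Suppose there are mechanisms $g_1,\dots,g_N$ with $h_v(g,g_v;w)\le\eta$ for all $v$, all $g\in\mathcal F_v$ and all $w$. Let $k\ge1$ be an integer and $q=\min\{1,16k\eta\}$. Then there is a $[0,1]$-valued function $\psi$ such that, for every $z$ and every $f\in\mathcal F$,*
$$\mathbb E_{S\sim{\rm Ber}(q)}\big(\psi(z;S,f_S)-m_f(z)\big)^2\le\frac1{4k},\qquad f_S=(f_v)_{v\in S}.$$

The set $S$ does not depend on $z$, so the mechanisms of about $qN$ steps describe the entire function $m_f$. To meet the hypothesis of Theorem 1, we truncate each class around a preliminary fit.

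**Algorithm 1.**

1. Using the first $\lfloor n/2\rfloor$ traces, compute a conditional maximum likelihood estimate $\widehat f_v\in\mathcal F_v$ for each $v$.
2. For $j\ge1$ put $\eta_j=2^j/n$. For $g\in\mathcal F_v$ define
$$g^{(j)}(\cdot\mid w)=\begin{cases}g(\cdot\mid w)&\text{if }h_v(g,\widehat f_v;w)\le\eta_j,\\ \widehat f_v(\cdot\mid w)&\text{otherwise.}\end{cases}$$
3. Let $k_j=\lceil (n/(\eta_jNd))^{1/2}\rceil$ and $q_j=\min\{1,16k_j\eta_j\}$. Let $\psi_j$ be the function of Theorem 1 for the truncated classes, still indexed by $\mathcal F$.
4. Define a prior $\pi$ on triples $\vartheta=(j,S,f_S)$. Draw $j$ with probability $2^{-j}$, then $S\sim{\rm Ber}(q_j)$, then $f_v$ uniformly from $\mathcal F_v$ for $v\in S$. Write $u_\vartheta=\psi_j(\cdot\,;S,f_S)$.
5. Let $(Z^l,Y^l)$, $l\le n'$, come from the remaining traces. Return
$$\widehat m=\frac1{n'+1}\sum_{i=0}^{n'}\mathbb E_{\vartheta\sim\pi_i}u_\vartheta,\qquad \pi_i(\vartheta)\propto\pi(\vartheta)\exp\Big\{-\frac12\sum_{l\le i}(Y^l-u_\vartheta(Z^l))^2\Big\}.$$

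The algorithm requires no knowledge of $r$, $\Gamma$ or $\mu$.

### 2.3 Properties of the estimator

**Theorem 2.** *Under (H), for $n\ge2$, Algorithm 1 satisfies*
$$R(\widehat m)\le C\,\frac{N_{\rm eff}\,(d+\log N)}{n}.$$

The next result shows that the bound is sharp in all its parameters once $d\gtrsim\log N$.

**Theorem 3.** *Let $r\in[1,\infty]$, $\Gamma\ge32$, $N,n\ge1$ and $d\ge2\log(65N)$. There is a problem with binary steps, satisfying (H) for every $f^*\in\mathcal F$, in which every estimator obeys*
$$\max_{f^*\in\mathcal F}R(\widehat m)\ge c\min\{1,\ N_{\rm eff}\,d/n\}.$$
*This holds even if $\mu$ is known.*

In this range, the worst-case minimax risk is therefore of order $\min\{1,N_{\rm eff}d/n\}$. Neither standard strategy attains it.

**Theorem 4.** *Let $n\ge d\ge16$ and $N\ge1$. For each statement below there is a problem with binary steps, satisfying (H) with $r=\infty$ and $\Gamma=4$ for every $f^*$, in which the statement holds.*

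*(I) Every estimator that uses only the pairs $(Z,Y)$ has maximal risk at least $c\min\{1,Nd/n\}$.*

*(II) If $\widehat f$ maximizes the likelihood of the $n$ traces, then $m_{\widehat f}$ has maximal risk at least $c\min\{1,Nd/n\}$.*

**Remark 1.** Let $r=\infty$, $\Gamma=4$ and $\sqrt N(d+\log N)\ll n\ll Nd$. Then Algorithm 1 is consistent, while both standard strategies can have constant risk.

**Remark 2.** The case $r=1$ of Theorem 3 shows that some condition on the steps is necessary. Without one, the traces do not improve the worst-case rate.

## 3 Sparse networks with unknown wiring

The classes in Theorem 3 are designed for the lower bound. We now show that the square root also governs two familiar models.

### 3.1 Binary Bayesian networks

Let $Z$ be uniform on $\{\pm1\}^p$. Each $X_v\in\{\pm1\}$ depends on at most $s\ge1$ unknown coordinates of $W_v$, through an unknown table of probabilities in $[\gamma,1-\gamma]$, where $0<\gamma\le1/4$. The depth and the out-degrees are unrestricted.

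**Corollary 5.** *For every readout $y$, there is an estimator with*
$$R(\widehat m)\le C\gamma^{-s}\sqrt N\ \frac{s\log(p+N)+2^s\log(2nN)}{n}$$
*for all such networks.*

### 3.2 Linear networks

Let $V=(Z,X_1,\dots,X_N)\in\mathbb R^P$ be centered, with $Z\in\mathbb R^p$ and $P=p+N$. Suppose that
$$X_v=\langle b_v,V\rangle+\varepsilon_v,\qquad Y=X_N .$$
The vector $b_v$ has at most $s$ nonzero entries. They lie in a known set $A_v$ of coordinates preceding $X_v$, such as the previous layer or all preceding coordinates. We assume the following.

**(L1)** Each $\varepsilon_v$ is uncorrelated with $Z$ and with the coordinates in $A_v$.

**(L2)** For all $g\in\mathbb R^P$, $\|\langle g,V\rangle\|_{\psi_2}\le K\|\langle g,V\rangle\|_{L_2}$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

Errors within a layer may be correlated, as in multi-layered Gaussian graphical models (Lin et al., 2016). Solving the recursion gives
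$$Y=\langle\theta^*,Z\rangle+\xi,\qquad \xi=\sum_v\tau_v\varepsilon_v,$$
where $\tau_v$ is the total effect of node $v$ on $Y$. Put $\sigma_v^2=\mathbb E\varepsilon_v^2$, assume $\sigma^2=\mathbb E\xi^2>0$, and define
$$\kappa=\sigma^{-1}\sum_v|\tau_v|\sigma_v .$$
For uncorrelated errors, the Cauchy–Schwarz inequality gives $\kappa\le\sqrt N$, whatever the depth and the weights.

We identify $g\in\mathbb R^P$ with the variable $\langle g,V\rangle$, and write $\|g\|$ and $\|g\|_n$ for its population and empirical $L_2$ norms. Let $\delta=C_0K^2\sqrt{s\log P/n}$ for a large absolute constant $C_0$.

**Algorithm 2.**

1. Let $\widehat b_v$ minimize $\|X_v-b\|_n$ over $s$-sparse $b$ supported in $A_v$. Put $\widehat e_v=X_v-\widehat b_v$ and $\widehat\sigma_v=\|\widehat e_v\|_n$.
2. Define the seminorm
$$\rho(g)=\min\Big\{\delta\sum_v\widehat\sigma_v|t_v|+\sum_{|T|\le2s}\|g_T\|_n:\ g=\sum_vt_v\widehat e_v+\sum_{|T|\le 2s}g_T\Big\},$$
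where the $t_v$ are scalars and each $g_T$ is any vector supported in $T\subseteq[P]$.
3. Return $\widehat\theta\in\arg\min_{\theta\in\mathbb R^p}\big\{\|Y-\langle\theta,Z\rangle\|_n+48\,\delta\,\rho(Y-\langle\theta,Z\rangle)\big\}$.

The penalty asks the end-to-end residual to be nearly a combination of the fitted residuals of the nodes. Step 3 uses the unsquared loss of Belloni et al. (2011) and is a second-order cone program. Its size, like the cost of step 1, is polynomial for fixed $s$.

**Theorem 6.** *Assume (L1), (L2) and $\delta\le1/8$. With probability at least $1-1/P$,*
$$\|\langle\widehat\theta-\theta^*,Z\rangle\|^2\le C\sigma^2(\kappa\delta^2+\kappa^2\delta^4).$$

For Gaussian networks with independent errors and $n\gtrsim\sqrt N s\log P$, the error is $O(\sigma^2\sqrt N s\log P/n)$. The vector $\theta^*$ can have order $Ns$ nonzero entries, so the usual bound for direct sparse regression is linear in $N$.

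### 3.3 Optimality

**Theorem 7.** *Let $N$ exceed an absolute constant and let $p,n\ge\sqrt N$. Consider either*

*(a) the networks of Section 3.1, with $Y=\{1+\sin(N^{-1/2}\sum_vX_v)\}/2$; or*

*(b) the networks of Section 3.2, with $s\ge2$, $Z$ uniform on $\{\pm1\}^p$, independent Gaussian errors (possibly degenerate) and $\sigma=1$.*

*For every estimator there is a network for which the squared $L_2(\mu)$ error in estimating $\mathbb E[Y\mid Z]$ is at least $c\sqrt N/n$ with probability at least $1/10$.*

For fixed $s$ and $\gamma$, both models thus have minimax rate $\sqrt N/n$ up to a logarithmic factor.

## 4 Discussion

### 4.1 Performance improvement

The table gives worst-case rates for a fixed $\Gamma\ge32$ and $d\gtrsim\log N$.

| Method | Condition (H) | Rate |
|---|---|---|
| Best use of outcomes only | any $r$ | $Nd/n$ |
| Maximum likelihood on traces | any $r$ | $Nd/n$ |
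| Best use of traces | $r=1$ (vacuous) | $Nd/n$ |
| Best use of traces | $r=2$ | $N^{2/3}d/n$ |
| Best use of traces | $r=\infty$ | $\sqrt N\,d/n$ |

The gain comes from using the two kinds of supervision in sequence. The traces locate each mechanism to squared accuracy $\eta\approx d/n$. Accuracy $\epsilon$ for the outcome then requires identifying only about $\eta N/\epsilon$ mechanisms, which the outcome regression does at cost $\eta Nd/(\epsilon n)$. Balancing this cost with $\epsilon$ gives $\sqrt N d/n$.

### 4.2 Remaining challenges

Algorithm 1 is not computationally efficient, and we do not know whether the rate of Corollary 5 is attainable in polynomial time. The results of Section 3 leave a logarithmic gap and do not determine the dependence on $s$. All our results assume that the steps are correctly specified.

# Appendix

## A Proofs of main results

### Proof of Theorem 1

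The case $q=1$ is trivial, so let $q=16k\eta<1$. We use the following contraction bound.

**Lemma 8.** *Let $A$ be a finite-valued random variable, and let $T$ have density $p_a$ given $A=a$. Suppose $H^2(p_a,p_{a'})\le\Delta$ for all $a,a'$. If $\mathbb E\phi(A)=0$, then $\mathbb E(\mathbb E[\phi(A)\mid T])^2\le4\Delta\,\mathbb E\phi(A)^2$.*

Fix $z$, draw $f$ from an arbitrary prior on $\mathcal F$, and put $U=m_f(z)$. Given $f$, generate $k$ independent traces from the input $z$. Let $T_v$ collect their $v$-th steps. Using an independent $S\sim{\rm Ber}(q)$, let $E_v=f_v$ if $v\in S$, and let $E_v$ be blank otherwise. For $0\le v\le N$ define
$$e_v=\mathbb E\big(U-\mathbb E[U\mid T_1,\dots,T_v,E_{v+1},\dots,E_N]\big)^2 .$$
The average of the $k$ outcomes estimates $U$ with mean squared error at most $1/(4k)$. Hence $e_N\le1/(4k)$.

We claim that $e_{v-1}\le e_v$. Set
$$G=(T_1,\dots,T_{v-1},E_{v+1},\dots,E_N),\qquad \phi=\mathbb E[U\mid G,f_v]-\mathbb E[U\mid G],$$
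and let $e=\mathbb E(U-\mathbb E[U\mid G])^2$. The event $\{v\in S\}$ is independent of $(f,G)$, so
$$e_{v-1}=e-q\,\mathbb E\phi^2 .$$
Given $(G,f_v)$, the variable $T_v$ is independent of $f$. Therefore
$$e_v=e-\mathbb E(\mathbb E[\phi\mid G,T_v])^2 .$$
Given $G$, the law of $T_v$ is a product of $k$ factors $f_v(\cdot\mid w_i)$ with known contexts $w_i$. By the triangle inequality for $H$ and subadditivity, any two such laws are at squared Hellinger distance at most $4k\eta$. Lemma 8, applied conditionally on $G$, gives $\mathbb E(\mathbb E[\phi\mid G,T_v])^2\le q\,\mathbb E\phi^2$. This proves the claim.

Thus $e_0\le1/(4k)$: under every prior, some function of $(S,f_S)$ has Bayes risk at most $1/(4k)$. The $[0,1]$-valued functions of $(S,f_S)$ form a finite-dimensional cube. The Bayes risk is convex and continuous on this cube, and linear in the prior. The minimax theorem gives one function $\psi(z;\cdot)$ that works for all $f$. Choosing the minimax solution of least Euclidean norm makes $\psi$ measurable in $z$. ∎

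### Proof of Theorem 2

We need a standard aggregation bound (see Catoni, 2004) and a variant of the Hellinger chain rule (Jayram, 2009). Both are proved in Appendix B.

**Lemma 9.** *Conditionally on the first half of the data, for every distribution $\nu$ on triples,*
$$R(\widehat m)\le\mathbb E_{\vartheta\sim\nu}\|u_\vartheta-m_{f^*}\|^2_{L_2(\mu)}+\frac{2\,{\rm KL}(\nu\|\pi)}{n'+1}.$$

**Lemma 10.** *If two laws $P,Q$ of a finite sequence have successive conditional densities $p_v,q_v$, then ${\rm TV}(P,Q)^2\le4\,\mathbb E_P\sum_vH^2(p_v,q_v)$.*

Write $h_v=h_v(\widehat f_v,f_v^*;W_v)$ for a fresh trace. Fix $j$, and let $m^{(j)}$ be the regression function of the truncated true mechanisms. The squared Hellinger distance between $f_v^*$ and its truncation at $W_v$ is $h_v\mathbf 1\{h_v>\eta_j\}$. Lemma 10, applied for each input, gives
$$\mathbb E\|m^{(j)}-m_{f^*}\|^2_{L_2(\mu)}\le4\sum_v\mathbb E\,h_v\mathbf 1\{h_v>\eta_j\}.$$

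Let $\nu$ be the law of $(j,S,f_S^*)$ with $S\sim{\rm Ber}(q_j)$. Then ${\rm KL}(\nu\|\pi)\le j+q_jNd$. Theorem 1 gives $\mathbb E_\nu\|u_\vartheta-m^{(j)}\|^2_{L_2(\mu)}\le1/(4k_j)$. With $x=\eta_jNd/n$, we have $1/k_j\le\sqrt x$ and $q_jNd/n\le16(\sqrt x+x)$. Lemma 9 now yields
$$R(\widehat m)\le65(\sqrt x+x)+\frac{4j}n+8\sum_v\mathbb E\,h_v\mathbf 1\{h_v>\eta_j\}.\tag{1}$$

If $N_{\rm eff}=N$, we use (H) with $r=\Gamma=1$. We may therefore assume $N_{\rm eff}=(\Gamma N)^{r/(2r-1)}$, which implies $\Gamma\le N$. Put
$$\bar r=\min\{r,1+\log(\Gamma N)\},\qquad \bar d=d+\bar r,\qquad \bar N=(\Gamma N)^{\bar r/(2\bar r-1)} .$$
Then (H) holds with $\bar r$ in place of $r$. Also $\bar d\le2(d+\log N)$ and $\bar N\le2N_{\rm eff}$.

Let $n_1=\lfloor n/2\rfloor\ge n/3$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $g\in\mathcal F_v$ has likelihood at least that of $f_v^*$ with probability at most $\exp\{-n_1\mathbb Eh_v(g,f_v^*;W_v)/2\}$. Hence $\bar h_v=\mathbb E[h_v\mid\widehat f_v]$ satisfies
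$$\mathbb P(\bar h_v>t)\le e^{d-n_1t/2},$$
and so $\|\bar h_v\|_{L_{\bar r}}\le6\bar d/n$. By (H),
$$\mathbb Eh_v^{\bar r}\le\Lambda^{\bar r},\qquad\Lambda=6\Gamma\bar d/n .$$

Let $\eta^*=\Lambda(\Gamma N)^{1/(2\bar r-1)}$. Since $n\eta^*\ge12$, we can choose $j\ge1$ with $\eta^*\le\eta_j<2\eta^*$. Then
$$x\le12(\bar N\bar d/n)^2,\qquad j\le\log_2(12\bar dN^3),$$
$$\sum_v\mathbb E\,h_v\mathbf 1\{h_v>\eta_j\}\le\frac{N\Lambda^{\bar r}}{(\eta^*)^{\bar r-1}}=\frac{6\bar N\bar d}n .$$
Substituting in (1) proves the theorem when $\bar N\bar d\le n$. Otherwise it follows from $R(\widehat m)\le1$. ∎

### Proof of Theorem 3

We specify a mechanism on $\{\pm1\}$ by its mean. For means $u,u'\in[-1/2,1/2]$, direct calculation gives
$$(u-u')^2/4\le H^2\le(u-u')^2/2.\tag{2}$$

**Lemma 11.** *Let $X_1,\dots,X_L$ be independent signs with means $u_v$, and let $\alpha=L^{-1/2}$. Put $\varphi(u)=\arctan(u\tan\alpha)$. Then*
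$$\mathbb E\sin\Big(\alpha\sum_vX_v\Big)=\varrho\,\sin\Big(\sum_v\varphi(u_v)\Big),$$
*where $\varrho\in[1/2,1]$ depends only on the $|u_v|$. For $u\in[0,1/2]$ we have $\pi\alpha u/4\le\varphi(u)\le\pi\alpha u/2$. If all $u_v\in[0,1/2]$ and $\alpha\sum_vu_v\le1$, the expectation is at least $\alpha\sum_vu_v/4$.*

*Construction.* Set
$$B=\big\lfloor\min\{N,(\Gamma N/32)^{r/(2r-1)}\}\big\rfloor,\quad L=\lfloor N/B\rfloor,\quad D=\lfloor d/2\rfloor,\quad M=\lceil64Ne^{D/32}\rceil .$$
Then $B\ge N_{\rm eff}/64$. We may assume $n\ge BD$, since for smaller $n$ the problem built for $BD$ samples gives a constant lower bound. Put
$$a^2=\frac{BD}{64nL},\qquad b^2=\frac D{64n}.$$

Form $B$ blocks of $L$ steps, and let $\beta(v)$ be the block of step $v$. Any remaining steps are known fair coins. The input consists of a uniform pair $(I,J)\in[B]\times[D]$ and independent uniform signs $\zeta_{v,e,t}$, indexed by $v\in[N]$, $e\in\{\pm1\}^D$ and $t\in[M]$. The mechanism $(e,t)\in\mathcal F_v$ has mean
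$$a\,e_J\,\mathbf 1\{I=\beta(v)\}+b\,\zeta_{v,e,t}.$$
Thus $\log|\mathcal F_v|\le D+\log(65N)\le d$. The outcome is
$$Y=\tfrac12+\tfrac12\sin\Big(L^{-1/2}\sum_{v:\beta(v)=I}X_v\Big).$$

*Condition (H).* The difference $\Delta$ between the means of two distinct mechanisms satisfies
$$\mathbb E\Delta^2\ge2b^2,\qquad\Delta^2\le8a^2\mathbf 1\{I=\beta(v)\}+8b^2 .$$
Also $a^2/b^2=B/L\le2B^2/N$. By (2), the ratio of moments in (H) is at most
$$8+8B^{-1/r}a^2/b^2\le8+16B^{2-1/r}/N\le8+\Gamma/2\le\Gamma .$$

*Indistinguishability.* Draw $\omega\in\{\pm1\}^{B\times D}$ and $t_v\in[M]$ uniformly and independently, and let $f_v^*=(\omega_{\beta(v)},t_v)$. Let $P_\omega$ be the law of the data given $\omega$. Let $Q_\omega$ be the same law with $b$ replaced by zero.

Given $\omega$ and the inputs, the $n$ observations of different steps are independent under both laws. Fix $v$ and let $u_i$ be the mean of its $i$-th observation under $Q_\omega$. Write $\zeta_t^i$ for $\zeta_{v,\omega_{\beta(v)},t}$ in the $i$-th input. The conditional $\chi^2$ divergence of $P_\omega$ from $Q_\omega$ for this step equals
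$$\frac1{M^2}\sum_{t,t'}\prod_{i=1}^n\Big(1+\frac{b^2\zeta_t^i\zeta_{t'}^i}{1-u_i^2}\Big)-1 .$$
Products with $t\ne t'$ have expectation one, so the expected divergence is at most $e^{2nb^2}/M$. Hence
$$H^2(P_\omega,Q_\omega)\le Ne^{D/32}/M\le1/64 .$$
If $\omega$ and $\omega'$ differ in one entry, (2) gives $H^2(Q_\omega,Q_{\omega'})\le2nLa^2/(BD)=1/32$. Therefore
$${\rm TV}(P_\omega,P_{\omega'})\le\tfrac14+32^{-1/2}<\tfrac12 .$$
Every estimate of an entry of $\omega$ thus errs with probability at least $1/4$.

*Separation.* Given $f^*$ and $(I,J)=(\beta,j)$, the steps of block $\beta$ are independent with mean $a\omega_{\beta j}$. By Lemma 11,
$$\mathbb E[m_{f^*}(Z)\mid I=\beta,J=j]=\tfrac12+\omega_{\beta j}\lambda,\qquad\lambda\ge a\sqrt L/8 .$$
Estimate $\omega_{\beta j}$ by the sign of the average of $\widehat m-1/2$ on this cell. By Jensen's inequality, a wrong sign contributes at least $\lambda^2/(BD)$ to the loss. The Bayes risk is therefore at least $\lambda^2/4\ge2^{-14}BD/n$. ∎

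### Proof of Theorem 4

*Part (I).* Let $M=\lfloor e^d\rfloor$ and $b^2=\min\{1/4,Nd/(12n)\}$. The input consists of a uniform $I\in[N]$ and independent uniform signs $\zeta_1,\dots,\zeta_M$. Step $v$ has mean $b\zeta_{t_v}$ for an unknown $t_v\in[M]$, and $Y=(1+X_I)/2$. By (2), condition (H) holds with $r=\infty$ and $\Gamma=4$.

Draw the $t_v$ uniformly and independently. Changing one $t_v$ changes the law of the $n$ pairs $(Z,Y)$ by Kullback–Leibler divergence at most
$$\frac nN\cdot\frac{2b^2}{1-b^2}\le\frac{2d}9 .$$
By Fano's inequality, every estimate of $t_v$ errs with probability at least $1/2$. Given $I=v$, the candidate regression functions are at squared distance $b^2/2$ from one another. If the candidate nearest to $\widehat m$ is wrong, the conditional loss is at least $b^2/8$. Averaging over $v$ gives Bayes risk at least $b^2/16$.

*Part (II).* Let $M=\lfloor e^d\rfloor-1$, $b^2=d/(128n)$ and $a=\min\{b,N^{-1/2}\}$. The input consists of independent uniform signs $\zeta_{v,t}$. The class $\mathcal F_v$ contains the mean $0$ and the means $a+b\zeta_{v,t}$ for $t\in[M]$. Again (2) gives (H) with $r=\infty$ and $\Gamma=4$. Let $Y=\{1+\sin(N^{-1/2}\sum_vX_v)\}/2$, and take all true means to be zero. Then $m_{f^*}=1/2$.

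Fix $v$ and put $U_t=\sum_i\zeta^i_{v,t}X_v^i$. These are independent sums of $n$ uniform signs, and they are independent of $(X_v^i)_i$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the log-likelihood ratio of mechanism $t$ against the truth is at least
$$a\sum_iX_v^i+bU_t-4nb^2 .$$

Suppose the summands of $U_t$ had mean $8b$. Since $nb^2\ge1/8$, Chebyshev's inequality would give $U_t>4nb$ with probability at least $1/2$. The likelihood ratio for this change of measure has second moment $(1+64b^2)^n\le e^{d/2}$. By the Cauchy–Schwarz inequality, under the true law,
$$\mathbb P(U_t>4nb)\ge e^{-d/2}/4 .$$
As $M\ge e^d/2$, some $U_t$ exceeds $4nb$ with probability at least $1/2$. Independently, $\sum_iX_v^i\ge0$ with probability at least $1/2$. Hence $\widehat f_v\ne f_v^*$ with probability at least $1/4$.

Let $N'$ count the wrong steps. Under $\widehat f$, after averaging over the input, the steps are independent and $N'$ of them have mean $a$. The others have mean zero. Lemma 11 gives
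$$\int m_{\widehat f}\,d\mu-\tfrac12\ge\frac{aN'}{8\sqrt N}.$$
Since $\mathbb EN'\ge N/4$, Jensen's inequality gives risk at least $Na^2/1024$. ∎

### Proof of Corollary 5

We may assume $n\ge2$. Given all earlier variables, each variable takes either value with probability at least $\gamma$. Every assignment to at most $2s$ variables therefore has probability at least $\gamma^{2s}$. The function $h_v(g,f_v^*;\cdot)$ is nonnegative and depends on at most $2s$ variables. Hence (H) holds with $r=\infty$ and $\Gamma=\gamma^{-2s}$.

Restrict the tables to a grid of $n^2N+1$ equally spaced points in $[\gamma,1-\gamma]$. The resulting classes have log-cardinality at most $s\log(p+N)+2^s\log(n^2N+1)$. Apply Theorem 2 to these classes.

Rounding the true tables to the grid changes each probability by at most $1/(n^2N)$. By coupling step by step, it changes the law of the data by at most $1/n$ in total variation, and the regression function by at most $1/n^2$. The loss is bounded, so the risk changes by $O(1/n)$. ∎

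### Proof of Theorem 6

Let $\Pi$ be the $L_2$ projection onto the linear span of the coordinates of $Z$. Define the deterministic symmetric set
$$\mathcal K={\rm conv}\{\Pi g:\ g\text{ is }2s\text{-sparse},\ \|g\|\le1\}.$$

**Lemma 12.** *With probability at least $1-1/P$, the following hold.*

*(i) For all $|T|\le2s$ and all $v$, we have $|\langle g,g'\rangle_n-\mathbb E gg'|\le\delta\|g\|\|g'\|$ whenever $g,g'$ both lie in ${\rm span}(V_T,\varepsilon_v)$ or both lie in ${\rm span}(\Pi V_T,\xi)$.*

*(ii) $\sup_{u\in\mathcal K}\big|\|u\|_n-\|u\|\big|\le\delta$.*

We work on this event. Put $D_v=\widehat b_v-b_v$. The definition of $\widehat b_v$, (L1) and (i) give
$$(1-\delta)\|D_v\|^2\le\|D_v\|_n^2\le2\langle\varepsilon_v,D_v\rangle_n\le2\delta\sigma_v\|D_v\| .$$
Thus $\|D_v\|$ and $\|D_v\|_n$ are at most $3\delta\sigma_v$. Since $\widehat e_v=\varepsilon_v-D_v$, it follows that $\sigma_v/2\le\widehat\sigma_v\le2\sigma_v$.

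By (L1), $\Pi\widehat e_v=-\Pi D_v\in6\delta\widehat\sigma_v\mathcal K$. By (i), $\Pi g_T\in2\|g_T\|_n\mathcal K$. Summing over a decomposition of $g$ gives
$$\Pi g\in6\rho(g)\,\mathcal K\quad\text{for every }g.\tag{3}$$
The decomposition $\xi=\sum_v\tau_v\widehat e_v+\sum_v\tau_vD_v$ gives
$$\rho(\xi)\le5\delta\kappa\sigma.\tag{4}$$

Put $D=\langle\widehat\theta-\theta^*,Z\rangle$, and
$$x=\|\xi\|_n\in[\sigma/2,2\sigma],\qquad A=48\delta\rho(\xi),\qquad B=48\delta\rho(\xi-D).$$
Since $\Pi(\xi-D)=-D$, (3) shows that $D\in6\rho(\xi-D)\mathcal K$. By (i), $|\langle\xi,u\rangle_n|\le\delta\sigma$ for all $u\in\mathcal K$. Hence $|\langle\xi,D\rangle_n|\le xB/4$.

Optimality of $\widehat\theta$ gives $0\le\|\xi-D\|_n\le x+A-B$. Squaring,
$$\|D\|_n^2\le2x(A-B)+(A-B)^2+xB/2 .$$
If $B<A$, the right side is at most $2xA+A^2$. If $B\ge A$, then $(A-B)^2\le x(B-A)$, so the right side is at most $x(A-B/2)$. In both cases
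$$B\le2A,\qquad\|D\|_n^2\le2xA+A^2 .$$
By (4), $A\le240\delta^2\kappa\sigma$ and $D\in60\delta\kappa\sigma\mathcal K$. Finally, (ii) gives $\|D\|\le\|D\|_n+60\delta^2\kappa\sigma$, and the theorem follows. ∎

### Proof of Theorem 7

In case (a) let $L=N$. In case (b) let $L$ be the largest power of two with $2L-1\le N$. Put $k=\lfloor\sqrt L\rfloor$ and $a^2=c_0/n$, for a small absolute constant $c_0$.

Draw $\omega\in\{\pm1\}^k$ and $J_1,\dots,J_L\in[k]$ uniformly and independently. For $v\le L$, let $X_v$ have conditional mean $a\omega_{J_v}Z_{J_v}$. It is a sign in case (a), and Gaussian with unit variance in case (b). In case (b), a noiseless binary tree of $L-1$ nodes computes $Y=L^{-1/2}\sum_{v\le L}X_v$, and unused nodes are zero.

Given $\omega$ and the inputs, the $L$ columns of observations are independent. Each has density $\bar p_\omega=k^{-1}\sum_lp_{l,\omega_l}$, where $p_{l,\pm}$ corresponds to the mean $\pm aZ_l$. Any two of these components have $\chi^2$ divergence at most $e^{8c_0}-1$. If $\omega$ and $\omega'$ differ only in entry $j$, convexity of $1/x$ gives
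$$\chi^2(\bar p_{\omega'}\|\bar p_\omega)\le\frac1{k^2}\max_l\int\frac{(p_{j,+}-p_{j,-})^2}{p_{l,\omega_l}}\le\frac4{k^2}(e^{8c_0}-1).$$
Since $L\le4k^2$, the two laws of the data have $H^2\le16(e^{8c_0}-1)\le1/100$. Every estimate of $\omega_j$ thus errs with probability at least $0.45$.

Let $L_j=\#\{v:J_v=j\}$, and let $\theta_j$ be the coefficient of $Z_j$ in the orthogonal expansion of $\mathbb E[Y\mid Z]$. In case (b), $\theta_j=a\omega_jL_j/\sqrt L$. In case (a), Lemma 11 with $\varphi=\varphi(a)$ gives
$$\theta_j=\frac\varrho2\,\omega_j\sin(\varphi L_j)\prod_{l\ne j}\cos(\varphi L_l).$$

Chebyshev's inequality gives $\mathbb P(L_j<\sqrt L/2)\le4/\sqrt L$. Since $n\ge\sqrt L$, we also have
$$\mathbb E\,\varphi^2\sum_lL_l^2\le\frac{\pi^2a^2}{4L}\Big(\frac{L^2}k+L\Big)\le8c_0 .$$
For large $N$ and small $c_0$, the event $\{L_j\ge\sqrt L/2,\ \varphi^2\sum_lL_l^2\le1\}$ has probability at least $0.9$. On it, $\sin(\varphi L_j)\ge a/4$ and the product of cosines is at least $1/2$. Hence $\omega_j\theta_j\ge a/32$ in both cases.

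Let $\widehat\theta_j=\int\widehat m(z)z_j\,d\mu(z)$, and use its sign to estimate $\omega_j$. We obtain $\mathbb P(|\widehat\theta_j-\theta_j|\ge a/32)\ge0.35$ for each $j$. With probability at least $1/10$, this inequality holds for at least $k/4$ indices. Bessel's inequality then bounds the squared error below by $ka^2/4096\ge c\sqrt N/n$. ∎

## B Proofs of auxiliary results

**Proof of Lemma 8.** Let $\pi_a=\mathbb P(A=a)$ and $\bar p=\sum_a\pi_ap_a$. Since $\phi$ is centered,
$$\sum_a\pi_a\phi(a)p_a=\sum_a\pi_a\phi(a)(\sqrt{p_a}-\sqrt{\bar p})(\sqrt{p_a}+\sqrt{\bar p}).$$
Also $\sum_a\pi_a(\sqrt{p_a}+\sqrt{\bar p})^2\le4\bar p$. The Cauchy–Schwarz inequality gives
$$\mathbb E(\mathbb E[\phi(A)\mid T])^2=\int\frac{(\sum_a\pi_a\phi(a)p_a)^2}{\bar p}\le4\sum_a\pi_a\phi(a)^2H^2(p_a,\bar p).$$
By convexity, $H^2(p_a,\bar p)\le\Delta$. ∎

**Proof of Lemma 9.** Add an independent observation with index $n'+1$, and write $\ell_i(u)=(Y^i-u(Z^i))^2$. The map $t\mapsto e^{-(y-t)^2/2}$ is concave for $y,t\in[0,1]$. Hence
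$$\ell_{i+1}(\mathbb E_{\pi_i}u_\vartheta)\le-2\log\mathbb E_{\pi_i}e^{-\ell_{i+1}(u_\vartheta)/2}.$$
Summing over $0\le i\le n'$, the right sides telescope to
$$-2\log\mathbb E_\pi e^{-\sum_i\ell_i(u_\vartheta)/2}\le\mathbb E_\nu\sum_i\ell_i(u_\vartheta)+2\,{\rm KL}(\nu\|\pi).$$
Take expectations, divide by $n'+1$, and subtract $\mathbb E(Y-m_{f^*}(Z))^2$. Jensen's inequality completes the proof. ∎

**Proof of Lemma 10.** Under $P$, put $\ell_v=\sqrt{q_v/p_v}$, $L_v=\prod_{i\le v}\ell_i$ and $h=H^2(p_v,q_v)$. Given the past,
$$\mathbb E(1-\ell_v)=h/2,\qquad\mathbb E(1-\ell_v)^2\le h .$$
Let $\Phi(x)=(1-x)_+^2$. For $0\le x\le1$,
$$\mathbb E\Phi(x\ell_v)\le\mathbb E\{(1-x)+x(1-\ell_v)\}^2\le\Phi(x)+xh .$$
For $x>1$, $\mathbb E\Phi(x\ell_v)\le\mathbb E\Phi(\ell_v)\le h$. Taking $x=L_{v-1}$ and summing gives $\mathbb E_P\Phi(L_N)\le\mathbb E_P\sum_vH^2(p_v,q_v)$. Finally,
$${\rm TV}(P,Q)=\mathbb E_P(1-L_N^2)_+\le2\,\mathbb E_P(1-L_N)_+\le2\sqrt{\mathbb E_P\Phi(L_N)} .$$
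∎

**Proof of Lemma 11.** Take the imaginary part of
$$\mathbb Ee^{i\alpha\sum_vX_v}=\prod_v(\cos\alpha+iu_v\sin\alpha).$$
The modulus $\varrho$ is at most one and at least $\cos^L\alpha\ge(1-1/(2L))^L\ge1/2$. The bounds on $\varphi$ follow from $\alpha\le\tan\alpha\le\pi\alpha/2$ and $\pi x/4\le\arctan x\le x$, both valid on $[0,1]$. The last claim follows from $\sin x\ge2x/\pi$ on $[0,\pi/2]$. ∎

**Proof of Lemma 12.** We use two published facts about an $n\times k$ matrix $\mathbf A$ with independent isotropic rows of sub-Gaussian norm at most $K$. Each holds with probability at least $1-2e^{-t^2}$.

- With $\epsilon=C(\sqrt k+t)/\sqrt n$, we have $\|\mathbf A^T\mathbf A/n-\mathbf I\|_{\rm op}\le K^2\max\{\epsilon,\epsilon^2\}$ (Vershynin, 2018, Theorem 4.6.1).
- For a symmetric subset $\mathcal T$ of the unit ball with Gaussian width $w(\mathcal T)$, we have $\sup_{x\in\mathcal T}\big|\|\mathbf Ax\|_2-\sqrt n\|x\|_2\big|\le CK^2(w(\mathcal T)+t)$ (Liaw et al., 2017).

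By (L2), these facts apply in an $L_2$-orthonormal basis of any space of linear forms in $V$. Take $t=C\sqrt{s\log P}$.

Part (i) follows from the first fact and a union bound over at most $(P+1)P^{2s}$ spaces of dimension at most $2s+1$.

The set $\mathcal K$ lies in the convex hull of the unit balls of at most $P^{2s}$ spaces of dimension at most $2s$. Gaussian concentration gives $w(\mathcal K)\le\sqrt{2s}+\sqrt{4s\log P}$. Part (ii) follows from the second fact when $C_0$ is large enough. ∎
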